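# Length of the Symmetric Plateau for Non-Gaussian Data — A Fourth-Moment Law under Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the height and the length of the symmetric plateau of on-line learning for a broad class of non-Gaussian inputs. We consider a soft-committee machine with erf activation and a random teacher, trained by SGD with learning rate $\eta/N$ from initial weights of norm $\sigma=N^{-\zeta}$, for any $\zeta>0$. The inputs $\xi\in\mathbb R^N$ must have a concentrated norm, a well-conditioned covariance and marginals with bounded moments. Their coordinates may otherwise be arbitrarily dependent.

We prove that the plateau lasts an explicit constant times $N\log(N/\sigma^2)/(\eta\Lambda)$ steps, with a relative error that vanishes as $N\to\infty$ and then $\eta\to0$. Here $\Lambda$ is the top eigenvalue of the kernel $(\xi\cdot\xi')^2/N$, and the constant depends only on the widths and the input norm. The covariance therefore does not determine the plateau length. Within this class, Gaussian inputs have the longest plateau for a given covariance, and clustered inputs can shorten it by an arbitrarily large factor. All whitened distributions of a given norm have the same plateau, which is the longest possible.

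## 1 Introduction

### 1.1 The symmetric plateau

When a two-layer network learns from a teacher network, its hidden units often first converge to a common vector, proportional to the average of the teacher's units. The loss then stays nearly constant until the units separate. This stage is the symmetric plateau (Saad and Solla, 1995; Fukumizu and Amari, 2000).

Yoshida and Okada (2019) asked why the plateau is prominent for some datasets and hard to see for others. They derived order-parameter equations in which the data enter only through the eigenvalues of the input covariance $\Sigma$. In numerical solutions, dispersed eigenvalues shortened the plateau, while small eigenvalues made it lower and longer.

### 1.2 Which statistic of the data sets the length?

Write $\mu_e=\operatorname{tr}\Sigma^e/N$. The derivation of those equations replaces $\xi^T\Sigma^e\xi/N$ by $\mu_{e+1}$. This is valid for Gaussian inputs. It can fail for data made of classes with different covariances, even if all inputs have the same norm.

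We keep only the case $e=0$, concentration of the norm, and analyze SGD directly. For the erf committee machine with polynomially small initialization and a small learning rate, under conditions (D1)–(D3) below, we obtain the following.

- The height of the plateau depends on the data only through $\mu_1$. Its length depends on one more number, the top eigenvalue $\Lambda$ of the kernel $(\xi\cdot\xi')^2/N$ (Theorem 1).
- The eigenvalues of this kernel give the whole unstable spectrum of the Hessian on the plateau (Proposition 2).
- We have $\mu_1^2\le\mu_2\le\Lambda\le\mu_1\|\Sigma\|+o(1)$. The first inequality is the effect seen by Yoshida and Okada. The second is an additional effect that the covariance does not record. For the covariances they studied, every value of $\Lambda$ between $\mu_2$ and $\mu_1\|\Sigma\|$ occurs (Section 5).

### 1.3 Related works

For white Gaussian inputs, Saad and Solla (1995) computed an escape rate by linearizing the order-parameter equations. Biehl, Riegler and Wöhler (1996) argued heuristically that the plateau length is logarithmic in the initial asymmetry. Worschech and Rosenow (2025), the closest work to ours, extended both calculations to Gaussian inputs with power-law spectra. The Gaussian case of our formula is a rigorous counterpart of these predictions.

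Goldt et al. (2019) justified the order-parameter equations for $O(N)$ steps. Collins-Woodfin and Seroussi (2025) treated Gaussian mixtures with commuting covariances on the same time scale. Gheissari and Jagannath (2025) proved universality for mixtures of product distributions, controlling the pre-activations up to a small multiple of $N\log N$ steps. These results do not locate the end of the plateau. Escape times of gradient flow with Gaussian inputs are known for phase retrieval (Braun et al., 2025) and for two ReLU neurons (Li et al., 2026).

Our proof borrows several ideas:

- The matrix $H$ of Section 3 is that of Fukumizu and Amari (2000).
- Near-Gaussian behavior of conditional moments along random directions goes back to Hall and Li (1993).
- Eigenmatrices of fourth-order tensors appear in Cardoso (1990), and bounds on matrix chaos through flattenings in Bandeira et al. (2025).
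- We use the single-neuron monotonicity argument of Yehudai and Shamir (2020) and the coupling argument of Jin et al. (2017).

## 2 Formulation

### 2.1 Student-teacher model

Fix $K,M\ge2$ and let $g(x)=\operatorname{erf}(x/\sqrt2)$. The student and teacher outputs are
$$s=\frac MK\sum_{i=1}^K g(x_i),\qquad s^*=\sum_{n=1}^M g(y_n),\qquad x_i=J_i\cdot\xi,\quad y_n=B_n\cdot\xi .$$
For $K=M$ this is the usual soft-committee machine. The vectors $B_n\sim\mathcal N(0,I/N)$ and the initial vectors $J_i\sim\mathcal N(0,\sigma^2I/N)$ are independent, and $\sigma=N^{-\zeta}$ with $\zeta>0$ fixed.

Brackets $\langle\cdot\rangle$ denote the average over an input $\xi\sim p$, and over an independent copy $\xi'$ when it appears. The generalization loss is $\varepsilon_g=\frac12\langle(s-s^*)^2\rangle$. With $W=(J_1,\dots,J_K)\in\mathbb R^{NK}$, SGD with learning rate $\eta/N$ and fresh samples $\xi_t$ reads
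$$W_{t+1}=W_t+h f(W_t,\xi_t),\qquad f_i=(s^*-s)g'(x_i)\xi,\qquad h=\frac{\eta M}{KN}. \tag{1}$$

### 2.2 Input data

Let $\Sigma=\langle\xi\xi^T\rangle$, which is the covariance for centered inputs. We assume the following, with constants independent of $N$.

- **(D1)** For every $q<\infty$ and every $v$, $\|v\cdot\xi\|_{L^q}\le L_q|v|$.
- **(D2)** $\Sigma\succeq\lambda_0I$ with $\lambda_0>0$.
- **(D3)** $\mu_1$ is fixed, and $|\xi|^2/N\to\mu_1$ in probability.

For example, (D1) and (D3) hold for centered, uniformly Lipschitz images of Gaussian vectors, and for finite mixtures of such laws with a common $\mu_1$.

Constants $C,c>0$ depend only on $K,M,\zeta$ and the constants above. Subscripts mark further dependence. Matrix norms are operator norms unless marked $F$. The symbol $o(1)$ refers to $N\to\infty$ with all other parameters fixed, in probability for random quantities. "With high probability" (w.h.p.) means with probability $1-o(1)$.

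By (D1) and the Minkowski and Cauchy–Schwarz inequalities,
$$\big\||\xi|\big\|_{L^q}+\|\xi\cdot\xi'\|_{L^q}\le C_q\sqrt N,\qquad \|\langle\varphi\,\xi\xi^T\rangle\|\le C\|\varphi\|_{L^2}. \tag{2}$$

#### 2.2.1 Fourth-moment spectrum

Define $\mathcal S\varphi=N^{-1/2}\langle\varphi\,\xi\xi^T\rangle$, a map from $L^2(p)$ to symmetric matrices with the Frobenius norm. The operator $\mathcal S^*\mathcal S$ has kernel $(\xi\cdot\xi')^2/N$. Denote its eigenvalues by $\Lambda=\Lambda_1\ge\Lambda_2\ge\cdots$. Equivalently,
$$\Lambda=\max_{\|A\|_F=1}\frac1N\big\langle(\xi^TA\xi)^2\big\rangle .$$
Testing with $\varphi=1$ and using (2), we get
$$\Lambda\ge\mu_2\ge\mu_1^2,\qquad \sum_a\Lambda_a^2=N^{-2}\langle(\xi\cdot\xi')^4\rangle\le C. \tag{3}$$

### 2.3 Main result

Put $D_\pm=1+\mu_1\pm\mu_1/M$, and define
$$\varepsilon_*=\frac M\pi\left[\arcsin\frac{\mu_1}{1+\mu_1}-M\arcsin\frac{\mu_1}{M(1+\mu_1)}\right],$$
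$$\kappa=\frac{2\mu_1}{\pi M D_-^{1/2}D_+^{3/2}},\qquad t_*=\frac KM\cdot\frac{N\log(N/\sigma^2)}{2\eta\,\kappa\,\Lambda}.$$

**Theorem 1.** *Assume (D1)–(D3) and $\sigma=N^{-\zeta}$ with $\zeta>0$. There is $\Delta_0>0$, depending only on $K,M,\zeta$ and the constants in (D1)–(D3), with the following property. For every $\epsilon\in(0,1)$ there are $\tau_0,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, w.h.p.:*

1. *$|\varepsilon_g(W_t)-\varepsilon_*|\le\epsilon$ for all $t\in[\tau_0N/\eta,\,(1-\epsilon)t_*]$;*
2. *$\varepsilon_g(W_t)\le\varepsilon_*-\Delta_0$ for some $t\in[\tau_0N/\eta,\,(1+\epsilon)t_*]$.*

For $\epsilon<\Delta_0$, the loss thus reaches the level $\varepsilon_*$ in $O(N/\eta)$ steps, and its first subsequent fall to $\varepsilon_*-\Delta_0$ occurs at step $(1\pm\epsilon)t_*$. Sections 3 and 4 give the proof, with four technical steps placed in the Supplementary Material.

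## 3 Derivation of the curvature on the plateau

Define
$$J_*=\frac1{M\sqrt{D_-}}\sum_nB_n,\qquad W_*=(J_*,\dots,J_*),\qquad x_*=J_*\cdot\xi,\qquad \nu=s^*-Mg(x_*),$$
$$H=\langle\nu\,g''(x_*)\,\xi\xi^T\rangle,\qquad G=\langle g'(x_*)^2\,\xi\xi^T\rangle .$$

**Proposition 2.** *Under (D1)–(D3), the following hold with respect to the random teacher.*

*(a) $\varepsilon_g(W_*)=\varepsilon_*+o(1)$.*

*(b) $\mathbb E\,|\langle\nu\,g'(J\cdot\xi)\,\xi\rangle|\to0$, uniformly over vectors $J$ that are functions of $J_*$ and satisfy $|J|\le2$.*

*(c) $H\succeq-o(1)$. For each fixed $k$, the $k$-th largest eigenvalue of $H$ is $\kappa\Lambda_{\lceil k/(M-1)\rceil}+o(1)$.*

*(d) $MG-H\succeq cI$ w.h.p.*

By Supplementary Material A.1, we may assume in this section that $|\xi|^2=\mu_1N$ exactly.

### 3.1 Expectation terms

The input is not Gaussian, but the teacher is. Choose an orthonormal basis $o_0,\dots,o_{M-1}$ of $\mathbb R^M$ with $o_0=M^{-1/2}(1,\dots,1)$, and set
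$$z_\alpha=\sqrt N\sum_no_{\alpha n}B_n,\qquad Y_\alpha=z_\alpha\cdot\xi/\sqrt N .$$
The $z_\alpha$ are independent standard Gaussian vectors. For fixed $\xi$, the $Y_\alpha$ are independent $\mathcal N(0,\mu_1)$ variables, and $x_*=Y_0/\sqrt{MD_-}$.

At two inputs, $Y_\alpha$ and $Y'_\alpha$ have correlation $\varrho=\xi\cdot\xi'/(\mu_1N)$. If $\phi$ and $\psi$ have no Hermite components of degree below $k$, Mehler's formula gives
$$|\mathbb E\,\phi(Y)\psi(Y')|\le|\varrho|^k\|\phi\|_{L^2}\|\psi\|_{L^2}. \tag{4}$$

For a standard normal $Z$ we have $\mathbb E\,g(a+\sqrt bZ)=g(a/\sqrt{1+b})$. Given $Y_0$, each $y_n$ has mean $Y_0/\sqrt M$ and variance $D_--1$. Hence
$$\mathbb E[\nu\mid Y_0]=0,\qquad \mathbb E[\partial_\alpha\nu\mid Y_0]=\sum_no_{\alpha n}\mathbb E[g'(y_n)\mid Y_0]=0\quad(\alpha\ge1). \tag{5}$$

**Proof of (a).** We have $\varepsilon_g(W_*)=\frac12\langle\nu^2\rangle$. Its mean is $\varepsilon_*$, by (5) and the identity $\mathbb E\,g(\sqrt qZ)^2=\frac2\pi\arcsin\frac q{1+q}$. Its variance is at most $C\langle|\varrho|\rangle\to0$.

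**Proof of (b).** Condition on $z_0$. By (5), $\nu$ has no component of degree below two in $(Y_1,\dots,Y_{M-1})$. By (4) and (2),
$$\mathbb E|\langle\nu g'(J\cdot\xi)\xi\rangle|^2\le C\langle|\xi\cdot\xi'|\varrho^2\rangle\le CN^{-1/2}.\qquad\blacksquare$$

Next we expand $H$ and $G$. If $\phi$ has no component of degree below four, then
$$\mathbb E\|\langle\phi(Y)\xi\xi^T\rangle\|_F^2\le C_\phi\langle(\xi\cdot\xi')^2\varrho^4\rangle\le C_\phi/N .$$
Both $\nu g''(x_*)$ and $g'(x_*)^2$ are even, so only their components of degrees zero and two matter. For a smooth $\phi$ these components are
$$\mathbb E\phi+\tfrac12\sum_{\alpha,\beta}\mathbb E[\partial_\alpha\partial_\beta\phi]\,(Y_\alpha Y_\beta-\mu_1\delta_{\alpha\beta}).$$

Let $q_*=\mu_1/(MD_-)$ be the variance of $x_*$, so that $1+2q_*=D_+/D_-$. For $\phi=\nu g''(x_*)$, (5) shows that $\mathbb E\phi$ and all coefficients with an index $0$ vanish. For $\alpha,\beta\ge1$ the coefficient is $\delta_{\alpha\beta}$ times
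$$\mathbb E[g''(y_1)g''(x_*)]=\frac{\mathbb E\,g''(x_*)^2}{D_-}=\frac{2q_*}{\pi D_-(1+2q_*)^{3/2}}=\kappa .$$
For $\phi=g'(x_*)^2=\frac2\pi e^{-x_*^2}$ we find
$$G_0:=\mathbb E\phi=\frac2\pi\Big(\frac{D_-}{D_+}\Big)^{1/2},\qquad \mu_1\mathbb E\partial_0^2\phi=-b_0G_0,\qquad b_0=\frac{2\mu_1}{MD_+}.$$
With $F_\alpha=\frac12\langle(Y_\alpha^2-\mu_1)\xi\xi^T\rangle$, it follows that
$$H=\kappa\sum_{\alpha\ge1}F_\alpha+o(1),\qquad G=G_0\Big(\Sigma-\frac{b_0}{\mu_1}F_0\Big)+o(1). \tag{6}$$

### 3.2 Dependence on the fourth moment

Write the singular value decomposition of $\mathcal S$ as $\mathcal S\varphi_a=\sqrt{\Lambda_a}A_a$, with $\varphi_a$ and $A_a$ orthonormal. Fix $\theta>0$, and let $\sum'$ run over the indices with $\Lambda_a>\theta$. By (3) there are at most $C\theta^{-2}$ of them. By (2), each satisfies
$$\|A_a\|\le C/\sqrt{N\theta}. \tag{7}$$

**Lemma 3.** *We have $F_\alpha=\sum'\Lambda_a(A_az_\alpha)(A_az_\alpha)^T+E_\alpha+o(1)$, where $\limsup_N\mathbb E\|E_\alpha\|^4\le C\theta^2$.*

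**Proof.** Let a four-tensor act on matrices by $T(X)_{ij}=\sum_{kl}T_{ijkl}X_{kl}$. The tensor $T=\langle\xi^{\otimes4}\rangle/N$ acts as $\mathcal S\mathcal S^*$. With $z=z_\alpha$ we have $F_\alpha=\frac12T(zz^T-I)$.

Because $T$ is fully symmetric, its large eigenvalues appear in all three pairings of its indices. We remove all three copies:
$$U_{ijkl}={\sum}'\Lambda_a(A_a)_{ij}(A_a)_{kl},\qquad R_{ijkl}=T_{ijkl}-U_{ijkl}-U_{ikjl}-U_{iljk}.$$
Then
$$F_\alpha={\sum}'\Lambda_a\Big[A_azz^TA_a-A_a^2+\tfrac12(z^TA_az-\operatorname{tr}A_a)A_a\Big]+\tfrac12R(zz^T-I).$$
The second and third terms in the bracket are $o(1)$, by (7) and $\operatorname{Var}(z^TA_az)=2$.

The tensor $R$ is fully symmetric and has three further properties.

- Its Frobenius norm is at most $3\|T\|_F\le C$.
- As an operator on matrices, $\|R\|\le\theta+o(1)$. Indeed $\|T-U\|\le\theta$, and each of the other two pairings has norm at most $\sum'\Lambda_a\|A_a\|^2$.
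- Let $R[v]$ be its contraction with a unit vector $v$ in one index. Then $\max_v\|R[v]\|_F=o(1)$. This follows from (7) and
$$\|T[v]\|_F^2=N^{-2}\langle(v\cdot\xi)(v\cdot\xi')(\xi\cdot\xi')^3\rangle\le CN^{-1/2}.$$

The tensor bound in Supplementary Material A.2 now gives the claim, with $E_\alpha=\frac12R(zz^T-I)$. $\blacksquare$

**Proof of Proposition 2(c).** For a deterministic matrix $\Gamma$ of bounded norm, (7) gives $\|A_a\Gamma A_b\|_F\to0$. Therefore
$$(A_az_\alpha)^T\Gamma(A_bz_\beta)=\delta_{\alpha\beta}\operatorname{tr}(A_a\Gamma A_b)+o(1). \tag{8}$$
With $\Gamma=I$, this says that the vectors $A_az_\alpha$ are asymptotically orthonormal. Combine (6), Lemma 3 and Weyl's inequality, and let $\theta\to0$. This proves (c), and also shows that $F_\alpha\succeq-o(1)$ for every $\alpha$.

**Proof of (d).** The coordinates of $\Sigma^{-1/2}\xi$ are orthonormal in $L^2(p)$. Bessel's inequality, applied column by column, gives
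$$\|\Sigma^{-1/2}\mathcal S\varphi\|_F^2\le N^{-1}\langle\varphi^2|\xi|^2\rangle=\mu_1\|\varphi\|_{L^2}^2. \tag{9}$$
By (8) and (9), the Gram matrix of the vectors $\sqrt{\Lambda_a}\,\Sigma^{-1/2}A_az_\alpha$ has norm at most $\mu_1+o(1)$. Letting $\theta\to0$ in Lemma 3 yields $\sum_{\alpha\ge0}F_\alpha\preceq\mu_1\Sigma+o(1)$.

Set $b_1=\kappa\mu_1/(MG_0)=\mu_1^2/(M^2D_-D_+)$. Since $M\ge2$, both $b_0$ and $b_1$ are less than one. By (6),
$$MG-H\succeq MG_0\,(1-\max(b_0,b_1))\,\Sigma-o(1),$$
and (D2) completes the proof. $\blacksquare$

## 4 Derivation of the plateau length

### 4.1 Reduction to a linear recursion

Let $\beta(W)=\langle f(W,\xi)\rangle=-\frac KM\nabla\varepsilon_g(W)$, and let $\mathcal L(W)=\nabla\beta(W)$, a symmetric matrix. By (D1),
$$\|\mathcal L(W)\|\le C,\qquad\|\mathcal L(W)-\mathcal L(W')\|\le C|W-W'|.$$

Let $P$ be the orthogonal projection onto $\{W:\sum_iJ_i=0\}$. Write
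$$X=W-W_*,\qquad w=PX=PW,\qquad u=X-w.$$
Thus $w$ measures the differences between the student's units.

The matrix $\mathcal L_*=\mathcal L(W_*)$ commutes with $P$. It acts on each unit as $H$ on the range of $P$, and as $H-MG$ on its kernel. Put
$$\gamma=\kappa\Lambda,\qquad j_*=ht_*=\frac{\log(N/\sigma^2)}{2\gamma}\asymp\log N .$$
By Proposition 2 and (3), we may condition on a teacher with the following properties:

- $|J_*|\le1$, $\beta(W_*)=o(1)$ and $\varepsilon_g(W_*)=\varepsilon_*+o(1)$.
- $\mathcal L_*\preceq-c$ on the kernel of $P$, and $\mathcal L_*\succeq-o(1)$ on its range.
- The top eigenvalue of $\mathcal L_*$ is $\gamma+o(1)$. We write $v_*$ for a corresponding unit eigenvector.
- For each of the finitely many thresholds $\theta$ used below, at most $C\theta^{-2}$ eigenvalues exceed $\theta$.

The last property provides spectral gaps. Every interval $(\theta,\theta')$ contains an eigenvalue-free interval of length at least $(\theta'-\theta)/(1+C\theta^{-2})$.

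Let $\delta_t$ be either the difference of two runs of (1) that use the same samples, or the vector $w_t$ of one run. In the first case, let $\mathcal L_t$ be the average of $\mathcal L$ on the segment between the runs. In the second, let it be $P$ times the average of $\mathcal L$ on the segment from $W_t-w_t$ to $W_t$. Since $Pf(W_t-w_t,\xi)=0$, in both cases the conditional mean increment of $\delta_t$ is $h\mathcal L_t\delta_t$.

**Lemma 4.** *Fix $\tau\ge1$, and let $\eta$ be fixed and small in terms of $\tau$. For any deterministic $t_1$, with probability $1-O_{\tau,\eta}(1/N)$, for all $t\in[t_1,t_1+\tau/h]$,*
$$W_t=W_{t_1}+h\sum_{r=t_1}^{t-1}\beta(W_r)+O_\tau(\sqrt\eta),\qquad \delta_t=\delta_{t_1}+h\sum_{r=t_1}^{t-1}\mathcal L_r\delta_r+O_\tau(\sqrt\eta\,|\delta_{t_1}|).$$

The proof is in Supplementary Material A.3.

Parameters are chosen in the following order. A radius $\rho_0$, independent of $\epsilon$, is fixed in Section 4.4. We then take $\rho<\rho_0$ small in terms of $\epsilon$, then $\tau_1$ large, then $\eta\le\rho^4$ small, and finally $N$ large.

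**Arrival at the plateau.** Define $\tilde J_0=0$ and
$$\tilde J_{t+1}=\tilde J_t+hM\big\langle(g(x_*)-g(\tilde x_t))\,g'(\tilde x_t)\,\xi\big\rangle,\qquad\tilde x_t=\tilde J_t\cdot\xi .$$
For $|J|\le2$ and $x=J\cdot\xi$ we have
$$\langle(g(x)-g(x_*))g'(x)(x-x_*)\rangle\ge c|J-J_*|^2 .$$
To see this, note that the integrand is nonnegative, and at least $g'(a)^2(x-x_*)^2$ when $|x|,|x_*|\le a$. By (D1), (D2) and Cauchy–Schwarz, this event carries at least half of $\langle(x-x_*)^2\rangle$ if $a$ is a large constant.

The increment of $\tilde J_t$ is at most $Ch|\tilde J_t-J_*|$. By induction, $|\tilde J_t-J_*|\le e^{-cht}$.

Let $\tilde W_t=(\tilde J_t,\dots,\tilde J_t)$ and $t_0=\lceil\tau_1/h\rceil$. In each unit, the increment of $\tilde W_t$ differs from $h\beta(\tilde W_t)$ by $h\langle\nu g'(\tilde x_t)\xi\rangle$. Since $\tilde J_t$ is a function of $J_*$, Proposition 2(b) shows that the norms of these errors sum to $o(1)$ over $t<t_0$. We add this to the conditions on the teacher.

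Lemma 4 and Gronwall's inequality give $\max_{t\le t_0}|W_t-\tilde W_t|\le C_{\tau_1}\sqrt\eta$ w.h.p. Consequently
$$|u_{t_0}|\le\rho^2,\qquad|w_{t_0}|\le C_{\tau_1}\sigma. \tag{10}$$

**Motion near the plateau.** Let $\ell=\lceil1/h\rceil$, and let a superscript $j$ denote the value at step $t_0+j\ell$. Apply Lemma 4 and Gronwall's inequality to each block of $\ell$ steps. Since $(I+h\mathcal L_*)^\ell=e^{\mathcal L_*}+O(h)$, the following hold w.h.p. for all $j\le2j_*$. Throughout block $j$ we have $|X_t|\le C(|X^j|+\sqrt\eta)$, and
$$|u^{j+1}|\le e^{-c}|u^j|+C(|X^j|^2+\sqrt\eta), \tag{11}$$
$$|w^{j+1}-e^{\mathcal L_*}w^j|\le C(|X^j|+\sqrt\eta)\,|w^j|. \tag{12}$$
For the difference $\delta$ of two runs $X,X'$, similarly,
$$|\delta^{j+1}-e^{\mathcal L_*}\delta^j|\le C(|X^j|+|X'^j|+\sqrt\eta)\,|\delta^j|. \tag{13}$$

For $r\in[\rho,\rho_0]$, let $j(r)$ be the first $j$ with $|w^j|>r$. If $\rho_0$ is small, (10), (11) and induction give
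$$|u^j|\le C_1r^2,\qquad|X_t|\le C_2r\quad(t_0\le t\le t_0+j\ell),\qquad\text{for all } j\le\min(j(r),2j_*). \tag{14}$$
Indeed, if $|u^j|\le C_1r^2\le r$ and $|w^j|\le r$, the right side of (11) is at most $(e^{-c}C_1+3C)r^2$. This is at most $C_1r^2$ for large $C_1$.

We also need an invariant cone.

**Lemma 5.** *Suppose that $\mathcal L_*$ has no eigenvalue in $(\gamma_1,\gamma_2)$, where $0\le\gamma_1<\gamma_2$. Let $\Pi$ project onto the eigenvalues $\ge\gamma_2$, and let $0<\chi\le1$. If*
$$|\Pi x|\ge\chi|\Pi^\perp x|,\qquad|x'-e^{\mathcal L_*}x|\le\tfrac14\chi(\gamma_2-\gamma_1)|x|,$$
*then $|\Pi x'|\ge\chi|\Pi^\perp x'|$ and $|\Pi x'|\ge e^{\gamma_1}|\Pi x|$.*

**Proof.** Since $|x|\le2|\Pi x|/\chi$, the error is at most $d|\Pi x|$, with $d=(\gamma_2-\gamma_1)/2$. Hence
$$|\Pi x'|\ge(e^{\gamma_2}-d)|\Pi x|\ge(e^{\gamma_1}+d)|\Pi x|\ge\chi|\Pi^\perp x'|.\qquad\blacksquare$$

### 4.2 Lower bound on the length

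The initial component of $w$ along an unstable direction has size $\sigma/\sqrt N$. The error bound in (12) is much larger than this, so linearization alone cannot give the right constant. We use permutation symmetry and concentration instead.

Let $\Psi$ be a smooth $1$-Lipschitz radial map centered at $W_*$, equal to the identity on $\{|X|\le C_2\rho\}$ and with image in $\{|X|\le2C_2\rho\}$. Define $\hat W_t$ by (1), applying $\Psi$ to each iterate from step $t_0$ on. By (14), $\hat W^j=W^j$ for $j\le\min(j(\rho),2j_*)$.

**Lemma 6.** *For each fixed integer $k\ge1$ and all $j\le2j_*$,*
$$\mathbb E\|\partial\hat W^j/\partial W_0\|^2\le C_{\tau_1,k}\,N^{1/k}\exp\big(2(\gamma+C\rho+C_k\eta)j\big).$$

The proof is in Supplementary Material A.4.

Condition on the samples as well as on the teacher. The map $W_0\mapsto\hat W^j$ commutes with permutations of the student's units, so $P\hat W^j$ has conditional mean zero. For a unit vector $v$ in the range of $P$, the Gaussian Poincaré inequality in $W_0$ gives
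$$\mathbb E(v\cdot\hat W^j)^2\le\frac{\sigma^2}N\,\mathbb E\|\partial\hat W^j/\partial W_0\|^2 .$$
Take $k=\lceil4/\epsilon\rceil$ and require $C\rho+C_k\eta\le\gamma\epsilon/2$. Since $\sigma^2/N=e^{-2\gamma j_*}\le1/N$, the right side is $O(N^{-\epsilon/4})$ for $j\le(1-\epsilon)j_*$.

Let $\Pi$ project onto the eigenvalues of $\mathcal L_*$ above $\rho$. It has bounded rank, and its range lies in that of $P$. By Markov's inequality and a union bound, w.h.p. $|\Pi\hat W^j|\le N^{-\epsilon/10}$ for all $j\le(1-\epsilon)j_*$. For those $j$ that are also below $j(\rho)$, (12) yields
$$|w^{j+1}|\le e^{C\rho}|w^j|+CN^{-\epsilon/10}.$$

If $j(\rho)\le(1-\epsilon)j_*$, iterating from (10) would give
$$\rho<e^{C\rho j_*}\big(C_{\tau_1}N^{-\zeta}+Cj_*N^{-\epsilon/10}\big).$$
For small $\rho$ the right side tends to zero, because $j_*\le C\log N$. Hence $j(\rho)>(1-\epsilon)j_*$ w.h.p.

By (14) and Taylor's formula, $|\varepsilon_g(W_t)-\varepsilon_*|\le C\rho^2+o(1)$ for $t_0\le t\le(1-\epsilon)t_*$. This proves part 1 of Theorem 1, with $\tau_0=K(\tau_1+1)/M$.

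### 4.3 Upper bound on the length

We show that w.h.p.
$$j(\rho)\le(1+\epsilon/2)j_*. \tag{15}$$

Let $\Phi$ be the time-ordered product of the matrices $I+h\mathcal L(\tilde W_t)$ over $t<t_0$, and set $v_0=\Phi^{-1}v_*$. This vector depends only on the teacher, and $|v_0|\le C_{\tau_1}$. Put
$$b=\frac\sigma{\sqrt N\log N}=\frac{e^{-\gamma j_*}}{\log N}.$$

Fix an integer $m$. Start $m$ runs from $W_0+abv_0$, for $a=0,\dots,m-1$, and give them the same samples. Let $\mathcal E_a$ be the event that (15) fails for run $a$. The initial laws differ by $o(1)$ in total variation, so $\mathbb P(\mathcal E_a)=\mathbb P(\mathcal E_0)+o(1)$.

Consider two runs $a\ne a'$. Both stay within $C_{\tau_1}\sqrt\eta$ of $\tilde W_t$ until step $t_0$. By Lemma 4, their difference at that step is w.h.p.
$$\delta^0=(a-a')\,b\,\big(v_*+O_{\tau_1}(\sqrt\eta)\big).$$
For small $\eta$, the error inside the last parenthesis has norm at most $1/2$.

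Choose a spectral gap $(\gamma_1,\gamma_2)$ of length at least $c\epsilon$ inside $((1-\epsilon/5)\gamma,\,(1-\epsilon/10)\gamma)$. Then $\delta^0$ lies in the cone of Lemma 5 with $\chi=1$. On $\mathcal E_a\cap\mathcal E_{a'}$, (13) and (14) allow us to apply that lemma repeatedly if $\rho$ is small. We obtain
$$|\delta^j|\ge\tfrac12\,b\,e^{(1-\epsilon/5)\gamma j}\qquad\text{for } j\le(1+\epsilon/2)j_*.$$
At the last such $j$ the right side diverges, whereas (14) gives $|\delta^j|\le2C_2\rho$.

Thus $\mathbb P(\mathcal E_a\cap\mathcal E_{a'})\to0$, and so $m\,\mathbb P(\mathcal E_0)\le1+o(1)$. Since $m$ is arbitrary, (15) follows.

### 4.4 Decrease of the loss

Most directions at $W_*$ are nearly flat. It remains to show that the trajectory leaves along one in which the loss falls.

By (10) and (15), $|w^j|$ grows by a factor of at least $N^{\zeta/2}$ within $C\log N$ blocks. Hence there is $i<j(\rho)$ with $|w^{i+1}|\ge e^{c_0}|w^i|>0$, where $c_0>0$ does not depend on $\epsilon$, $\rho$ or $\eta$.

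Choose a spectral gap $(\gamma_1,\gamma_2)\subset(c_0/4,c_0/2)$ of length at least $c$, and let $\Pi$ be its projection. By (12),
$$e^{c_0}|w^i|\le(e^{c_0/2}+C\rho)|w^i|+C|\Pi w^i| .$$
For small $\rho$ this gives $|\Pi w^i|\ge\chi|w^i|$, with a constant $\chi\in(0,1]$ that is also independent of $\epsilon$, $\rho$ and $\eta$.

Take $\rho_0$ so small that, by (12) and (14), Lemma 5 applies to every block from $i$ until $j(\rho_0)$. In each such block, $|\Pi w^j|$ grows by a factor of at least $e^{c_0/4}$. Therefore $j(\rho_0)\le j(\rho)+C\log(1/\rho)$. For large $N$, the step $t_0+j(\rho_0)\ell$ lies in $[\tau_0N/\eta,(1+\epsilon)t_*]$.

At that step, $|\Pi w|\ge\chi\rho_0/2$, $|u|\le C_1\rho_0^2$ and $|X|\le C_2\rho_0$. Since $\mathcal L_*\succeq-o(1)$ on the range of $P$,
$$\varepsilon_g-\varepsilon_*=-\frac M{2K}X^T\mathcal L_*X+O(|X|^3)+o(1)\le-c\rho_0^2+C\rho_0^3+o(1).$$
Decreasing $\rho_0$ if necessary, we obtain part 2 with $\Delta_0=c\rho_0^2/2$. This completes the proof of Theorem 1. $\blacksquare$

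## 5 Analysis of the data dependence

At fixed $\mu_1$, Theorem 1 reduces the comparison of datasets to the comparison of $\Lambda$.

**Proposition 7.** *Under (D1)–(D3), put $V=\operatorname{Var}(\xi^T\Sigma\xi/N)$. Then*
$$\sqrt{\mu_2^2+V}\le\Lambda\le\mu_1\|\Sigma\|+o(1).$$
*Moreover, $\Lambda-\mu_2\to0$ if and only if $V\to0$.*

**Proof.** We have $\mathcal S^*\mathcal S1=\xi^T\Sigma\xi/N$, whose $L^2$ norm is $\sqrt{\mu_2^2+V}$. This gives the lower bound and the "only if" statement. The upper bound follows from (9) and Supplementary Material A.1.

Suppose that $V\to0$. For fixed $\theta>0$, the set $\mathcal G=\{\xi^T\Sigma\xi/N\le\mu_2+\theta\}$ has probability $1-o(1)$. The kernel is nonnegative, so Schur's test gives
$$\|\mathcal S(\varphi1_{\mathcal G})\|_F^2\le(\mu_2+\theta)\|\varphi\|_{L^2}^2 .$$
By (D1) and Hölder's inequality, $\|\mathcal S(\varphi1_{\mathcal G^c})\|_F\le C\,p(\mathcal G^c)^{1/4}\|\varphi\|_{L^2}$. Hence $\Lambda\le\mu_2+\theta+o(1)$. $\blacksquare$

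### 5.1 Case of whitened data

If $\Sigma=\mu_1I$, Proposition 7 gives $\Lambda=\mu_1^2+o(1)$. All whitened distributions in our class therefore have the same plateau. By (3), no distribution in the class with the same $\mu_1$ has a longer one.

As $\mu_1\to0$,
$$\varepsilon_*\sim\frac{M-M^{-1}}{6\pi}\,\mu_1^3,\qquad\kappa\mu_1^2\sim\frac{2}{\pi M}\,\mu_1^3 .$$
Yoshida and Okada observed that the plateau becomes lower as the inputs shrink, and that its length grows faster than $1/\mu_1$. In our setting the exponents are $3$ for the height and $-3$ for the length.

### 5.2 Case of Gaussian data with fixed $\mu_1$

For $\xi\sim\mathcal N(0,\Sigma)$ we have $V=2\mu_4/N$, so $\Lambda=\mu_2+o(1)$. Dispersing the eigenvalues leaves the height unchanged and divides the length by $\mu_2/\mu_1^2$.

Since $\Lambda\ge\mu_2$ always holds, Gaussian inputs are the worst case for their covariance. Their plateau length is shared exactly by those distributions for which $\xi^T\Sigma\xi/N$ concentrates.

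### 5.3 Case of different distributions with fixed $\Sigma$

Consider a finite mixture $\sum_a\pi_a\mathcal N(0,\Sigma_a)$ with bounded $\|\Sigma_a\|$ and $\operatorname{tr}\Sigma_a=\mu_1N$. For symmetric $A$ with $\|A\|_F=1$,
$$\langle(\xi^TA\xi)^2\rangle=\sum_a\pi_a(\operatorname{tr}A\Sigma_a)^2+O(1).$$
Up to $O(1/N)$, $\Lambda$ is therefore the top eigenvalue of the matrix
$$\big(\sqrt{\pi_a\pi_b}\,\operatorname{tr}(\Sigma_a\Sigma_b)/N\big)_{a,b}. \tag{16}$$

Let $\Sigma$ have finitely many fixed eigenvalues $\lambda_a>0$, with eigenprojections $\Pi_a$ of ranks $r_aN$. Choose $\Sigma_a=\mu_1\Pi_a/r_a$ and $\pi_a=r_a\lambda_a/\mu_1$. This mixture has covariance $\Sigma$ and satisfies (D1)–(D3). The matrix (16) is diagonal with entries $\mu_1\lambda_a$, so $\Lambda\to\mu_1\|\Sigma\|$.

Mixing this law with $\mathcal N(0,\Sigma)$ preserves the covariance and changes (16) continuously. Hence every value in $[\mu_2,\mu_1\|\Sigma\|]$ occurs as the limit of $\Lambda$.

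For the two equally frequent eigenvalues $1\pm\Delta\lambda/2$ used by Yoshida and Okada, this interval is $[1+(\Delta\lambda)^2/4,\ 1+\Delta\lambda/2]$. Dispersion acts at second order for Gaussian data, but at first order for these clusters.

The difference can be arbitrarily large. Let a fraction $\lambda^{-2}$ of the eigenvalues equal $\lambda>1$, and let the others equal $1$. Then $\mu_2\le2$ and $\mu_1\|\Sigma\|\ge\lambda$. Two centered distributions with this same covariance have values of $t_*$ that differ by a factor of at least $\lambda/2$.

## 6 Conclusion

For an erf committee machine with polynomially small initialization and a small learning rate, and for inputs satisfying (D1)–(D3), two statistics of the data determine the symmetric plateau. The mean squared norm fixes its height. Together with the top eigenvalue of the fourth-moment tensor, it also fixes its length. The covariance spectrum gives only bounds on that length, and the Gaussian theory sits at the slow end.

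The theorem concerns the first, fully symmetric plateau. It does not assert convergence to zero loss, and further plateaus may follow. The constants $\Delta_0$ and $\eta_0$ depend on the constants of the data. Initialization with $\sigma=1$, as considered by Yoshida and Okada, is not covered, nor are fluctuating input norms or unbounded spectra.

# Supplementary Material

## A.1 Reduction to inputs of constant norm

Let $\mathcal G$ be the event $\big||\xi|^2/N-\mu_1\big|\le\mu_1/2$. On $\mathcal G$, put $\hat\xi=\sqrt{\mu_1N}\,\xi/|\xi|$. Off $\mathcal G$, draw $\hat\xi$ independently from the conditional law of this normalized vector given $\mathcal G$.

Then $|\hat\xi|^2=\mu_1N$, and $\hat\xi$ satisfies (D1) with larger constants. By (D1), (D3) and Hölder's inequality,
$$\sup_{|v|=1}\|v\cdot(\xi-\hat\xi)\|_{L^q}\to0\qquad\text{for every } q<\infty .$$
The functions of the pre-activations that occur in Proposition 2 are bounded and Lipschitz. Replacing $\xi$ by $\hat\xi$ therefore changes $\Sigma$, $H$, $G$, $\varepsilon_g(W_*)$ and the vector in part (b) by at most $(1+\sum_n|B_n|)\,o(1)$, with a deterministic $o(1)$. In particular, (D2) persists with $\lambda_0/2$.

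Finally, regard $\mathcal S$ and $\hat{\mathcal S}$ as maps on the $L^2$ space of the coupling. This does not change their nonzero singular values. We have
$$\|(\mathcal S-\hat{\mathcal S})\varphi\|_F\le\|\langle\varphi\,(\xi\xi^T-\hat\xi\hat\xi^T)\rangle\|\le o(1)\|\varphi\|_{L^2},$$
so every $\Lambda_a$ changes by $o(1)$. $\blacksquare$

## A.2 A bound for symmetric four-tensors

**Proposition.** *For a fully symmetric tensor $R$ and a standard Gaussian vector $z$,*
$$\mathbb E\|R(zz^T-I)\|^4\le144\,\|R\|_F^2\Big(\|R\|^2+\max_{|v|=1}\|R[v]\|_F^2\Big).$$

**Proof.** Let $z'$ be an independent copy of $z$. By symmetry,
$$R(zz^T-z'z'^T)=R\big((z+z')(z-z')^T\big),$$
which has the law of $2R(zz'^T)$. By Jensen's inequality, the left side of the claim is at most $16\,\mathbb E\operatorname{tr}\big(R(zz'^T)^4\big)$.

Wick's formula writes this expectation as a sum of nine complete contractions of four copies of $R$. In each, the copies are joined by a four-cycle and two perfect matchings. Let $n_1,n_2,n_3$ be the edge multiplicities of the pairings $12|34$, $14|23$ and $13|24$. Then $n_1,n_2\ge1$ and $n_1+n_2+n_3=4$.

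If some $n_i$ equals $2$, contract those double edges first. This leaves two copies of the operator square $R^2$. By Cauchy–Schwarz, the term is at most $\|R^2\|_F^2\le\|R\|^2\|R\|_F^2$ in absolute value.

Otherwise the multiplicities are $3,1,0$. The term is then $\operatorname{tr}\Gamma^2$, where $\Gamma_{ii'}=\sum_{jkl}R_{ijkl}R_{i'jkl}$. This matrix is positive semidefinite, with trace $\|R\|_F^2$ and norm $\max_{|v|=1}\|R[v]\|_F^2$. Summing the nine terms proves the claim. $\blacksquare$

## A.3 Size of the SGD noise

We prove Lemma 4. Write $\mathbb E_t$ for expectation given the past.

Let $\phi_t\in\mathbb R^{NK}$ be martingale differences with $\mathbb E_t(v\cdot\phi_t)^4\le b^4$ for all unit vectors $v$. Then $\mathbb E_t|\phi_t|^4\le(NK)^2b^4$. For $Z_t=h\sum_{t_1\le r<t}\phi_r$,
$$|Z_{t+1}|^2-|Z_t|^2=2hZ_t\cdot\phi_t+h^2|\phi_t|^2 .$$
Over $\tau/h$ steps, the conditional means of these increments sum to at most $\tau hNKb^2=\tau\eta Mb^2$. The remaining martingale has variance at most
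$$\frac\tau h\big(8h^2\tau\eta M+2h^4N^2K^2\big)b^4=O_{\tau,\eta}(b^4/N).$$
By Doob's inequality, $\max_t|Z_t|^2\le2\tau\eta Mb^2$ with probability $1-O_{\tau,\eta}(1/N)$.

For $W_t$, apply this to $\phi_t=f(W_t,\xi_t)-\beta(W_t)$, for which (D1) allows $b=C$.

For $\delta_t$, (D1) and Hölder's inequality allow $b=C|\delta_t|$ at step $t$. Condition on the past at $t_1$, and stop when $|\delta_t|$ first exceeds $2e^{C\tau}|\delta_{t_1}|$. Up to and including this time, the accumulated noise is $O_\tau(\sqrt\eta\,|\delta_{t_1}|)$ with the stated probability. Gronwall's inequality then gives
$$|\delta_t|\le e^{C\tau}(1+C_\tau\sqrt\eta)\,|\delta_{t_1}| .$$
For small $\eta$ the stopping time is therefore not reached. $\blacksquare$

## A.4 Dependence of the trajectory on the initial weights

We prove Lemma 6. Let $\mathcal J_t=\partial\hat W_t/\partial W_0$ and $S_t=\mathcal J_t\mathcal J_t^T$. Before $\Psi$ is applied, the Jacobian of one step is $I+hQ$, where
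$$Q=\Xi\,\Omega\,\Xi^T,\qquad\Xi=I_K\otimes\xi_t,$$
and $\Omega$ is a symmetric $K\times K$ matrix with $\|\Omega\|\le C$. Also $\mathbb E_tQ=\mathcal L(\hat W_t)$.

Since $\Psi$ is $1$-Lipschitz,
$$\operatorname{tr}S_{t+1}^k\le\operatorname{tr}\big[\big((I+hQ)S_t(I+hQ)\big)^k\big].$$
Expand the right side in $h$. The first-order term has conditional mean
$$2kh\operatorname{tr}(\mathcal L(\hat W_t)S_t^k)\le2kh\,\lambda_{\max}(\mathcal L(\hat W_t))\operatorname{tr}S_t^k .$$

A term of order $m\in[2,2k]$ has the form $h^m\operatorname{tr}(QS_t^{n_1}\cdots QS_t^{n_m})$, with $n_i\ge0$ and $\sum_in_i=k$. Its absolute value is at most $C_kh^m\prod_i\operatorname{tr}(\Xi^TS_t^{n_i}\Xi)$.

For $A\succeq0$, diagonalizing $A$ and using (D1) gives $\|\operatorname{tr}(\Xi^TA\Xi)\|_{L^m}\le C_m\operatorname{tr}A$. Apply Hölder's inequality, and then Jensen's inequality to the normalized trace. The conditional mean of the term is at most
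$$C_kh^m\prod_i\operatorname{tr}S_t^{n_i}\le C_kh^m(NK)^{m-1}\operatorname{tr}S_t^k\le C_k\,h\eta\operatorname{tr}S_t^k .$$
Consequently
$$\mathbb E_t\operatorname{tr}S_{t+1}^k\le\Big(1+2kh\big[\lambda_{\max}(\mathcal L(\hat W_t))+C_k\eta\big]\Big)\operatorname{tr}S_t^k .$$

The top eigenvalue here is at most $C$ for $t<t_0$. For $t\ge t_0$ it is at most $\gamma+C\rho$, because $|\hat W_t-W_*|\le2C_2\rho$. Iterate from $\operatorname{tr}S_0^k=NK$, and use $\mathbb E\|\mathcal J_t\|^2\le(\mathbb E\operatorname{tr}S_t^k)^{1/k}$ together with $j\ell h=j+o(1)$. This proves the lemma. $\blacksquare$
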